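# How Far Can the Regret of Personalized Kernel-based Bandits Be Improved?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the collaborative kernel bandit problem of Salgia, Vakili and Zhao, in which each of $K$ clients maximizes a mixture of its own function and the average of all functions. When the information gain grows as $t^\kappa$, their algorithm has regret $\tilde O(KT^{2/(3-\kappa)})$, and they show that the exponent of $T$ is optimal for Matérn and squared exponential kernels. We determine the minimax regret, up to logarithmic factors, for every kernel that satisfies a mild discretization condition. Unlike in the single-client problem, it is not a function of the information gain. For fixed $K$ and $\kappa$, the possible exponents of $T$ form exactly the interval
$$\Big[\max\Big\{\frac23,\frac{1+\kappa}2\Big\},\ \frac2{3-\kappa}\Big].$$
The whole interval is attained by explicit stationary kernels on the circle that have identical eigenvalues.

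## 1 Introduction

### 1.1 Personalized Kernel-based Bandit Problems

In a kernel-based bandit problem, a learner uses noisy evaluations to maximize an unknown function from a Reproducing Kernel Hilbert Space (RKHS). For a single learner, the maximal information gain $\gamma_T$ describes the difficulty of the task. Regret $\tilde O(\sqrt{T\gamma_T})$ is achievable (Valko et al., 2013; Camilleri et al., 2021), and Ma and Scarlett (2026) recently proved that it is unavoidable for every non-constant continuous kernel on a compact domain.

Salgia, Vakili and Zhao (2022) introduced a version with $K$ heterogeneous clients. Each client observes only its own function, but its reward also involves the functions of the others. It must therefore query points that it already knows to be poor, because other clients need the answers. Their algorithm CEPE has regret $\tilde O(KT^{2/(3-\kappa)})$ whenever $\gamma_t=O(t^\kappa)$. They match this exponent with a lower bound for the Matérn and squared exponential (SE) kernels.

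Together, these results suggest that $2/(3-\kappa)$ is the right exponent for all kernels. We show that it is not. The information gain measures how many queries are needed to learn a function. A client that learns for others also cares how far those queries are from its own maximizer, and the eigenvalues of the kernel do not determine this.

### 1.2 Main Contributions

We introduce the *exploration price* $P(\varepsilon)$ of a kernel. It is the regret that a client must pay, for the least favorable reward function, to learn a function to accuracy $\varepsilon$ on the whole domain. From it we define a critical accuracy $\varepsilon_*$. We prove that every policy has regret $\Omega(KT\varepsilon_*)$, even with unlimited communication (Theorem 4.1). A policy called Priced Altruistic Collaborative Exploration (PACE) matches this bound up to the square root of a logarithm (Theorem 3.1).

Our main example is the family
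$$k_p(x,x')\ \propto\ \sum_{n\ge1}n^{-1/\kappa}\cos\big(2\pi\omega_n(x-x')\big),\qquad \omega_n\approx n^p .$$
Its eigenvalues, and the order of its information gain, do not depend on $p$. Its regret exponent does, and takes every value in the interval stated in the abstract (Theorem 5.1). No kernel has an exponent outside that interval (Corollary 4.2). For every $p>1$, CEPE is polynomially suboptimal however it is tuned (Proposition 5.2).

We also give a sufficient condition for the exponent $2/(3-\kappa)$ to be optimal: the RKHS is closed under multiplication by a cutoff function (Proposition 4.3). For the SE kernel, we raise the lower bound from $T^{2/3}(\log T)^{d/6}$ to $T^{2/3}(\log T/\log\log T)^{d/3}$ (Proposition 4.4).

### 1.3 Related Work

The closest work is Salgia et al. (2022). From their lower bound we take the idea of giving one client a strong preference that cancels in the reward of another. They implement it with the bump functions of Scarlett et al. (2017), which are specific to their two kernel families. To our knowledge, no lower bound for general kernels was known in this model.

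For finitely many arms, Shi et al. (2021) introduced the mixed reward. Réda et al. (2022) and Shidani and Vakili (2023) obtained instance-dependent lower and upper bounds based on gap-weighted allocations. The rate $T^{2/3}$ is also familiar from partial monitoring (Kirschner et al., 2020). When all clients share one function, the centralized rate is achievable (Pavlovic et al., 2024).

For a single client, Ma and Scarlett (2026) use a D-optimal design to build a random function with large oscillation and a small second moment at every point. Our Lemma C.1 extends this idea, by a different proof, to queries with unequal prices. The term $KT^{(1+\kappa)/2}$ in our lower bound is a $K$-client version of their result. The ratio $\log T/\log\log T$ for the SE kernel appears in the single-client results of Iwazaki (2026), Janz et al. (2026) and Ma and Scarlett (2026).

PACE combines known tools. Gap-weighted designs come from Lattimore and Szepesvári (2017) and Wagenmaker et al. (2021). Elimination with importance-weighted kernel estimates comes from Camilleri et al. (2021). The analysis of $k_p$ uses the window method of Ingham (1936).

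## 2 Problem Formulation and Preliminaries

We first state the model and then define the quantities that appear in our bounds.

### 2.1 Problem Formulation

Let $\mathcal X$ be a compact metric space and $k$ a continuous positive semidefinite kernel with $\max_xk(x,x)=1$. We assume that its RKHS $(H,\|\cdot\|)$ has dimension at least two. Write $\phi(x)=k(x,\cdot)$ and
$$b=\min\Big\{1,\max_{x,x'}\|\phi(x)-\phi(x')\|\Big\}>0 .$$
For $f\in H$, let $\Delta_f(x)=\max f-f(x)$ and $\operatorname{osc}f=\max f-\min f$. We often use the identity $\Delta_f+\Delta_{-f}\equiv\operatorname{osc}f$.

There are $K\ge2$ clients and $T\ge2$ rounds. In round $t$, client $i$ queries $x_{i,t}$ and observes $h_i(x_{i,t})$ plus noise. Its personalized reward and the total regret are
$$f_i=\alpha_ih_i+\frac{1-\alpha_i}K\sum_{j=1}^Kh_j,\qquad R=\sum_{i=1}^K\sum_{t=1}^T\Delta_{f_i}(x_{i,t}).$$

**Assumption 2.1.** Each $\|h_i\|\le1$, and the noise terms are independent $\mathcal N(0,1)$. The weights $\alpha_i$ are known and lie in $[a,1-a]$ for a constant $a\in(0,1/2]$.

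Fix a finite set $\mathcal D_T\subset\mathcal X$ and a Borel map $x\mapsto[x]\in\mathcal D_T$ with $\|\phi(x)-\phi([x])\|\le1/T$.

**Assumption 2.2.** $\log|\mathcal D_T|$ is bounded by a polynomial in $\log T$.

Communication is unrestricted, so a query may depend on all observations from earlier rounds and on shared randomness. The minimax regret $R^*(K,T)$ is the infimum over policies of $\sup_{h_1,\dots,h_K}\mathbb E R$. Unless stated otherwise, constants $c,C$ may depend on $k$ and $a$. A tilde hides powers of the logarithm of the relevant parameter ($KT$, $t$ or $1/\varepsilon$).

### 2.2 Preliminaries on Designs

A *design* is a finite Borel measure $\mu$ on $\mathcal X$, with mass $|\mu|$. Define
$$A_\mu=I+\int\phi\otimes\phi\,d\mu,\qquad k_\mu(x,z)=\langle\phi(x),A_\mu^{-1}\phi(z)\rangle,\qquad \|\theta\|_\mu^2=\|\theta\|^2+\int\theta^2d\mu .$$
The posterior standard deviation of the Gaussian process model is
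$$\sigma_\mu(x)=k_\mu(x,x)^{1/2}=\sup\{\theta(x):\|\theta\|_\mu\le1\}.$$
The information gain $\gamma_t$ is the maximum of $\frac12\log\det A_\mu$ over sums of $t$ unit point masses. It agrees with the definition of Salgia et al. (2022) up to a constant factor.

We call $\mu$ *$\varepsilon$-accurate* if $\sigma_\mu\le\varepsilon$ everywhere. Equivalently, $\|\theta\|_\infty\le\varepsilon\|\theta\|_\mu$ for all $\theta\in H$. With infima taken over $\varepsilon$-accurate designs, the *sample size* and the *exploration price* are
$$N(\varepsilon)=\inf_\mu|\mu|,\qquad P(\varepsilon)=\sup_{\|f\|\le1}\ \inf_\mu\int(\Delta_f+\varepsilon)\,d\mu .$$
In $P$, the design is allowed to depend on $f$. Finally, let
$$\tau(\varepsilon)=\max\Big\{N(\varepsilon),\frac{P(\varepsilon)}{K\varepsilon}\Big\},\qquad \varepsilon_*=\inf\{\varepsilon>0:\tau(\varepsilon)\le T\}.$$

**Lemma 2.3.**

(a) For $s\ge1$, $\tau(s\varepsilon)\le\tau(\varepsilon)/s^2$. For $\varepsilon\le1$, we have $\varepsilon^{-2}-1\le N(\varepsilon)<\infty$ and $\varepsilon N(\varepsilon)\le P(\varepsilon)\le3N(\varepsilon)$. Moreover, $(1+T)^{-1/2}\le\varepsilon_*\le1$.

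(b) If $N(\varepsilon)<n$, every nonempty finite $S\subset\mathcal X$ supports a design $\nu$ of mass $n$ with $\sigma_\nu^2\le2\varepsilon^2$ on $S$.

(c) $N(2\sqrt{\gamma_t/t})\le t$. Conversely, $N(\varepsilon)<t$ implies $\gamma_t\le t\varepsilon^2(1+\log(1+t))$. Hence $\gamma_t=\tilde\Theta(t^\kappa)$ with $\kappa\in(0,1)$ implies $N(\varepsilon)=\tilde\Theta(\varepsilon^{-2/(1-\kappa)})$.

The proof is in Appendix A. By (c), $N$ is essentially the information gain in another form. The price $P$ is the new quantity.

## 3 The PACE Policy

In this section we describe a policy in which each client explores for the others at the points where this costs it least.

### 3.1 Algorithm Description

Given a failure probability $\delta_0\in(0,1)$, let $L=C_0\log(KT|\mathcal D_T|/\delta_0)$ for a large absolute constant $C_0$. Put $\varepsilon_\ell=2^{-\ell}$. Let $\ell_0$ be the largest $\ell\ge1$ with $10L\tau(\varepsilon_\ell)\le T$, or $0$ if there is none.

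To *sample a design $\mu$ with $n$ queries*, a client draws $z_1,\dots,z_n$ independently from $\mu/|\mu|$, observes $y_1,\dots,y_n$, and forms the estimate
$$x\mapsto\frac{|\mu|}n\sum_{s=1}^nk_\mu(x,z_s)\,y_s. \tag{1}$$

**Algorithm 1 (PACE, client $i$).** Set $S_{i,1}=\mathcal D_T$. In epoch $\ell=1,\dots,\ell_0$:

1. *Local exploration.* Take a design $\nu$ on $S_{i,\ell}$ of mass $2N(\varepsilon_\ell)$ with $\sigma_\nu^2\le2\varepsilon_\ell^2$ on $S_{i,\ell}$. Sample it with $\lceil L|\nu|\rceil$ queries to obtain $\hat h_i$.
2. *Pricing.* Set $\rho_{i,\ell}(x)=\varepsilon_m$, where $m\le\ell$ is the largest index with $[x]\in S_{i,m}$.
3. *Altruistic exploration.* Take an $\varepsilon_\ell$-accurate design $\mu_i$ that minimizes $\int\rho_{i,\ell}\,d\mu_i$ up to a factor of two. Sample it with $\lceil L|\mu_i|/K\rceil$ queries to obtain $\tilde h_i$.
4. *Communication.* Broadcast $\tilde h_i$. Query points of $S_{i,\ell}$ until all clients have done so.
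5. *Elimination.* With $\hat f_i=\alpha_i\hat h_i+\frac{1-\alpha_i}K\sum_j\tilde h_j$, set
$$S_{i,\ell+1}=\Big\{x\in S_{i,\ell}:\hat f_i(x)\ge\max_{S_{i,\ell}}\hat f_i-6\varepsilon_\ell\Big\}.$$

After the last epoch, query any point of $S_{i,\ell_0+1}$. In all cases, stop at time $T$.

### 3.2 Performance Analysis

**Theorem 3.1.** Under Assumption 2.1, there is an absolute constant $C$ such that, with probability at least $1-\delta_0$, the regret of PACE satisfies
$$R\le C\,KT\varepsilon_*\sqrt{\log(KT|\mathcal D_T|/\delta_0)} .$$

*Proof sketch.* The epoch in which a point is eliminated reveals its gap up to a constant factor. The design in Step 3 therefore costs $O(P(\varepsilon_\ell))$. Each client plays only a $1/K$ fraction of its design, and averaging over clients restores the accuracy. The full proof is in Appendix B.

## 4 Regret Lower Bound

The next theorem shows that PACE is nearly optimal for each individual kernel.

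**Theorem 4.1.** Under Assumption 2.1, for every policy there are $h_1,\dots,h_K$ such that
$$\mathbb P\big(R\ge2^{-11}a^2b\,KT\varepsilon_*\big)\ge1/8 .$$

*Proof sketch.* If no accurate design is cheap, duality gives a random perturbation whose second moment at each point is small relative to the price of that point. We add it to the functions of half the clients, and arrange that it is the entire reward of the other half. Either the first half pays to detect it, or the second half cannot tell its sign. The full proof is in Appendix C.

Taking $\delta_0=1/T$ in Theorem 3.1, we obtain $R^*(K,T)=\tilde\Theta(KT\varepsilon_*)$ under Assumptions 2.1 and 2.2. The following consequences are proved in Appendix D.

**Corollary 4.2.** Suppose Assumptions 2.1 and 2.2 hold and $\gamma_t=\tilde\Theta(t^\kappa)$ with $\kappa\in(0,1)$. Then
$$\tilde\Omega\Big(KT^{\frac{1+\kappa}2}+(KT)^{\frac23}\Big)\ \le\ R^*(K,T)\ \le\ \tilde O\Big(KT^{\frac{1+\kappa}2}+(KT)^{\frac2{3-\kappa}}\Big). \tag{2}$$

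**Proposition 4.3.** Suppose $k(x,x)=1>k(x,x')$ for all $x\ne x'$. Suppose also that some $\chi:\mathcal X\to[0,1]$ equals $0$ near one point, equals $1$ near another, and acts boundedly on $H$ by multiplication. Then $P(\varepsilon)\ge cN(C\varepsilon)$ for $\varepsilon<1$. Under the hypotheses of Corollary 4.2, the upper bound in (2) is then tight.

The multiplier condition holds whenever $H$ is a Sobolev space on a cube or a sphere, and in particular for Matérn kernels.

**Proposition 4.4.** For the SE kernel on $[0,1]^d$ and large $KT$, every policy has an instance on which, with probability at least $1/8$,
$$R\ge c\,(KT)^{2/3}\Big(\frac{\log KT}{\log\log KT}\Big)^{d/3}.$$

*Remark 4.5.* This exceeds the SE lower bound of Salgia et al. (2022). It also shows that the SE upper bound $O(T^{2/3}(\log T)^{d/6})$, quoted after their Theorem 3.1, needs a larger logarithmic factor. Their general bound in terms of $\gamma$ is not affected. For the SE kernel, $\gamma_t=O((\log t)^{d+1}/(\log\log t)^d)$ (Janz et al., 2026). By Lemma 2.3 and Theorem 3.1, Proposition 4.4 is therefore tight for fixed $K$ up to a factor $O((\log T)^{5/6})$, in every dimension.

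## 5 Reducing Regret via Sparse Spectra

We now show that both ends of (2), and every exponent between them, occur.

### 5.1 A Family of Kernels with Equal Eigenvalues

Let $\mathcal X=\mathbb R/\mathbb Z$, $\kappa\in(0,1)$, $\beta=1/\kappa$ and $Z=\sum_{n\ge1}n^{-\beta}$. Put $v(n)=\lceil n^{p-1}\rceil$ for $p\in[1,\infty)$, and $v(n)=\lceil n^{\log n}\rceil$ for $p=\infty$. Define
$$\omega_n=n\,v(n),\qquad k_p(x,x')=\frac1Z\sum_{n\ge1}n^{-\beta}\cos\big(2\pi\omega_n(x-x')\big).$$
For every $p$, the nonzero Mercer eigenvalues are $n^{-\beta}/(2Z)$, each with multiplicity two. The kernel $k_1$ is a periodic counterpart of the Matérn kernel of smoothness $(\beta-1)/2$.

### 5.2 Performance Analysis

**Theorem 5.1.** Let $p\in[1,\infty]$, $u_1=2\kappa/(1-\kappa)$ and
$$u_p=\max\big\{0,\ u_1-1+1/p,\ (3-2p)u_1\big\}.$$
The kernel $k_p$ satisfies Assumption 2.2 and has $\gamma_t=\Theta(t^\kappa)$ and $P(\varepsilon)=\tilde\Theta(\varepsilon^{-2-u_p})$. Consequently, under Assumption 2.1,
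$$R^*(K,T)=\tilde\Theta\Big(KT^{\frac{1+\kappa}2}+(KT)^{\frac{2+u_p}{3+u_p}}\Big).$$

*Proof sketch.* The frequencies with index at least $m$ are separated by $v(m)$, so they can be resolved inside a window of width $1/v(m)$. A client centers that window at its own maximizer, where queries are cheap. Conversely, half the dimensions of the first $m$ frequencies are almost invisible in a window narrower by a constant factor. The full proof is in Appendix E.

As $p$ goes from $1$ to $\infty$, $u_p$ decreases continuously from $u_1$ to $\max\{0,u_1-1\}$. Thus $k_1$ attains the upper bound in (2) and $k_\infty$ attains the lower bound, for all $K$. For fixed $K$, every intermediate exponent is attained. The table lists some exponents of $T$.

| Eigenvalues | Single client, any $p$ | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|---|
| $n^{-2}$ | $3/4$ | $4/5$ | $7/9$ | $3/4$ |
| $n^{-4}$ | $5/8$ | $8/11$ | $13/19$ | $2/3$ |
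| $n^{-6}$ | $7/12$ | $12/17$ | $2/3$ | $2/3$ |

For $\kappa\ge1/3$ and $p=\infty$, personalization does not increase the exponent at all. The case $\beta=6$, $p=2$ has a Lipschitz feature map, so it also meets the stricter discretization assumption of Salgia et al. (2022).

The improvement cannot be obtained from a better analysis of CEPE. Call a policy *prescheduled* if it makes $n\ge1$ queries that are fixed in advance, and no other observation influences any of its queries. CEPE and its sparse variant S-CEPE are prescheduled for every exploration schedule, since maximum-variance points do not depend on the observations.

**Proposition 5.2.** Suppose Assumption 2.1 holds and $\gamma_t=\tilde\Theta(t^\kappa)$ with $\kappa\in(0,1)$. Then every prescheduled policy has worst-case expected regret $\tilde\Omega((KT)^{2/(3-\kappa)})$.

The proof is in Appendix C.4.

## 6 Conclusion

The minimax regret of personalized kernel-based bandits depends on how many queries are needed to learn a function and on what those queries cost. The information gain captures only the first. The exponent $2/(3-\kappa)$ is optimal for kernels that admit cutoffs. For other kernels it can fall to $\max\{2/3,(1+\kappa)/2\}$, and no further.

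Our bounds leave a logarithmic gap and assume weights bounded away from $0$ and $1$. We have not optimized the computation or the communication of PACE.

## Appendix A. Proof of Lemma 2.3

(a) We have $\|\theta\|_\mu\le s\|\theta\|_{\mu/s^2}$. So if $\mu$ is $\varepsilon$-accurate, then $\mu/s^2$ is $s\varepsilon$-accurate. This gives $N(s\varepsilon)\le N(\varepsilon)/s^2$ and $P(s\varepsilon)\le P(\varepsilon)/s$, and hence the claim on $\tau$.

Placing mass $4/\varepsilon^2$ on each point of an $\varepsilon/2$-net of $\phi(\mathcal X)$ gives an $\varepsilon$-accurate design, so $N$ is finite. Testing accuracy on $\theta=\phi(x_0)$ with $k(x_0,x_0)=1$ gives $1\le\varepsilon^2(1+|\mu|)$. The bounds on $P$ follow from $0\le\Delta_f\le2$. The bounds on $\varepsilon_*$ follow from the lower bound on $N$ and the fact that the zero design is $1$-accurate.

(b) Let $\mu$ be $\varepsilon$-accurate with $|\mu|\le n$. For every design $\nu$ of mass $n$,
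$$\int\sigma_\nu^2\,d\nu=\operatorname{tr}(I-A_\nu^{-1})\le\operatorname{tr}(I-A_{\nu+\mu}^{-1})=\int\sigma_{\nu+\mu}^2\,d(\nu+\mu)\le2n\varepsilon^2. \tag{3}$$
Let $\nu$ maximize $\log\det A_\nu$ among designs of mass $n$ on $S$. The partial derivative with respect to $\nu(\{x\})$ is $\sigma_\nu^2(x)$, so $\nu$ is supported on maximizers of $\sigma_\nu^2$ over $S$. Thus $n\max_S\sigma_\nu^2=\int\sigma_\nu^2d\nu$, and (3) applies.

(c) Choose $t$ points successively, each of maximal posterior variance, and let $\sigma_s$ be the posterior standard deviation after $s$ points. Then
$$t\max_x\sigma_t^2(x)\le\sum_{s\le t}\sigma_{s-1}^2(x_s)\le2\sum_{s\le t}\log\big(1+\sigma_{s-1}^2(x_s)\big)\le4\gamma_t .$$
For the converse, let $\nu$ attain $\gamma_t$. Each eigenvalue $z$ of $A_\nu-I$ lies in $[0,t]$ and satisfies $\log(1+z)\le\frac z{1+z}(1+\log(1+t))$. Sum over the eigenvalues and apply (3). ∎

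## Appendix B. Proof of Theorem 3.1

Constants in this appendix are absolute. We analyze the epochs without the cutoff at time $T$, and show that with high probability they end before it.

### B.1 Accuracy of the estimates

Fix an epoch, condition on the past, and write $\varepsilon=\varepsilon_\ell$. For a client with function $h$, the estimate (1) has mean $h(x)-\langle\phi(x),A_\mu^{-1}h\rangle$. Its bias is therefore at most $\sigma_\mu(x)$. We also have
$$|k_\mu(x,z)|\le\sigma_\mu(x)\sigma_\mu(z),\qquad \int k_\mu(x,z)^2\,d\mu(z)\le\sigma_\mu^2(x).$$

Fix $x\in S_{i,\ell}$. Both $\hat h_i(x)$ and $K^{-1}\sum_j\tilde h_j(x)$ are sums of independent terms $w_sy_s$, where $w_s$ depends only on the query $z_s$. We claim that
$$|w_s|\le2\varepsilon^2/L,\qquad\sum_s\mathbb Ew_s^2\le2\varepsilon^2/L .$$
For $\hat h_i$, this holds because $|\nu|/n\le1/L$ and all queries lie in $S_{i,\ell}$. In the average, client $j$ makes $n_j\ge L|\mu_j|/K$ queries with weights $|\mu_j|k_{\mu_j}(x,z)/(Kn_j)$. These weights are at most $\varepsilon^2/L$ in absolute value. Their second moments sum to at most $|\mu_j|\varepsilon^2/(K^2n_j)\le\varepsilon^2/(KL)$. Summing over $j$ proves the claim.

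Since $\mathbb E[|y_s|^m\mid z_s]\le m!\,C^m$, Bernstein's inequality shows that each sum is within $\varepsilon/2$ of its mean, except with probability $2e^{-cL}$. The biases are at most $\sqrt2\varepsilon$.

The bound $N(\varepsilon_\ell)\ge4^\ell-1$ gives $2^{\ell_0+1}\le T$. By a union bound, with probability at least $1-\delta_0/2$,
$$|\hat f_i-f_i|\le2\varepsilon_\ell\ \text{ on }S_{i,\ell},\quad\text{for all }i\text{ and }\ell\le\ell_0. \tag{4}$$

### B.2 Accuracy of the prices

Let $\ell\le\ell_0+1$ and suppose (4) holds in all earlier epochs. Then a maximizer of $f_i$ on $\mathcal D_T$ is never eliminated. For $m\le\ell$, each point of $S_{i,m}$ has reward within $20\varepsilon_m$ of that maximizer. Each point eliminated in epoch $m<\ell$ has gap greater than $2\varepsilon_m$. Replacing $x$ by $[x]$ changes $f_i$ by at most $1/T\le\varepsilon_\ell$. Therefore
$$\Delta_{f_i}/22\le\rho_{i,\ell}\le\Delta_{f_i}+\varepsilon_\ell\ \text{ on }\mathcal X,\qquad \Delta_{f_i}\le22\varepsilon_\ell\ \text{ on }S_{i,\ell}. \tag{5}$$
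Since $\|f_i\|\le1$, it follows that $\int\rho_{i,\ell}\,d\mu_i\le2P(\varepsilon_\ell)$. Since $\rho_{i,\ell}\ge\varepsilon_\ell$, we also get $|\mu_i|\le2P(\varepsilon_\ell)/\varepsilon_\ell$.

### B.3 Bounding the regret

Write $\tau_\ell=\tau(\varepsilon_\ell)$, and note that $\tau_\ell\ge3$ and $\varepsilon_\ell\tau_\ell\ge1$. Epoch $\ell$ lasts at most $4L\tau_\ell+2\le5L\tau_\ell$ rounds. By Lemma 2.3(a), all epochs together last at most $\frac{20}3L\tau_{\ell_0}\le T$ rounds.

By (5), Steps 1 and 4 cost a client at most $110L\varepsilon_\ell\tau_\ell$. The conditional mean of its regret in Step 3 is at most $44LP(\varepsilon_\ell)/K+2\le46L\varepsilon_\ell\tau_\ell$. That regret is a sum of independent variables in $[0,2]$. By a Chernoff bound, it exceeds twice its mean plus $L$ with probability at most $e^{-L/2}$.

Hence, with probability at least $1-\delta_0$, each client has regret at most
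$$CL\sum_{\ell\le\ell_0}\varepsilon_\ell\tau_\ell+22T\varepsilon_{\ell_0+1}\le C'T\varepsilon_{\ell_0+1},$$
because $\varepsilon_\ell\tau_\ell$ at least doubles from one epoch to the next.

Finally, any $\varepsilon>\sqrt{10L}\,\varepsilon_*$ has $\tau(\varepsilon)\le T/(10L)$ by Lemma 2.3(a). The definition of $\ell_0$ thus gives $\varepsilon_{\ell_0+1}\le\sqrt{10L}\,\varepsilon_*$. ∎

## Appendix C. Proofs of Theorem 4.1 and Proposition 5.2

Throughout, fix $\theta_0\in H$ with $\|\theta_0\|\le1$ and $\operatorname{osc}\theta_0=b$.

### C.1 Constructing functions in the RKHS

**Lemma C.1.** Let $\varepsilon\in(0,1]$ and $Q>0$, and let $\rho:\mathcal X\to(0,\infty)$ be continuous. Suppose every $\varepsilon$-accurate design has $\int\rho\,d\mu>Q$. Then there is a random $\theta\in H$, taking finitely many values, such that
$$\|\theta\|\le1,\qquad\operatorname{osc}\theta=b\varepsilon/2,\qquad\mathbb E\,\theta(x)^2\le3\rho(x)/Q\ \text{ for all }x .$$

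*Proof.* Let $x_0$ minimize $\rho$. If $Q\varepsilon^2\le8\rho(x_0)$, the deterministic choice $\theta=\varepsilon\theta_0/2$ works. So assume $Q\varepsilon^2>8\rho(x_0)$.

Let $\Theta$ be the nonempty set of $\theta$ with $\|\theta\|\le1$ and $\operatorname{osc}\theta=b\varepsilon/2$. If the lemma fails, the convex hull of $\{\theta^2/\rho:\theta\in\Theta\}$ is disjoint from the open convex set $U=\{g\in C(\mathcal X):\max g<3/Q\}$. By the Hahn–Banach and Riesz theorems, a nonzero signed measure separates the two sets. It is nonnegative, because $U$ is closed under subtracting nonnegative functions. After normalizing, we obtain a probability measure $\lambda$ with
$$\int\frac{\theta^2}\rho\,d\lambda\ge\frac3Q\quad\text{for all }\theta\in\Theta. \tag{6}$$

The design $\mu=\frac Q{2\rho}\lambda+4\varepsilon^{-2}\delta_{x_0}$ has $\int\rho\,d\mu<Q$, so it is not $\varepsilon$-accurate. Take $\psi$ with $\|\psi\|_\mu\le1$ and $\|\psi\|_\infty>\varepsilon$. The atom at $x_0$ forces $|\psi(x_0)|\le\varepsilon/2$, so $\operatorname{osc}\psi>\varepsilon/2$. Scaling $\psi$ down gives $\theta\in\Theta$ with $\int\theta^2/\rho\,d\lambda\le2/Q$, which contradicts (6). ∎

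To prove the theorem, put $\varepsilon=\varepsilon_*/2$. Since $\tau(\varepsilon)>T$, one of the next two cases holds.

### C.2 The case $P(\varepsilon)>KT\varepsilon$

Let $Q=KT\varepsilon$. There is an $f$ with $\|f\|\le1$ such that Lemma C.1 applies with $\rho=\Delta_f+\varepsilon$. Let $\mathcal I$ consist of $\lfloor K/2\rfloor$ clients, and let $\mathcal J$ contain the rest.

*The instances.* The null instance is $h_i=s_if$. For $i\in\mathcal I$, set
$$s_i=-\frac{a(1-\alpha_i)}{4\alpha_i}\in[-1/4,0].$$
For $j\in\mathcal J$, let $s_j$ be the common value that makes $K^{-1}\sum_is_i=a/4$. This value lies in $[a/4,1/2]$. Then $f_i=0$ for $i\in\mathcal I$. For $j\in\mathcal J$, $f_j$ is a multiple of $f$ with coefficient at least $a/4$.

The instance $(\theta,\pm)$ adds $\pm\theta/8$ to $h_j$ for every $j\in\mathcal J$. All norms remain at most one. For $i\in\mathcal I$, $f_i$ is now $\pm\theta$ times a coefficient of at least $a/16$. For any fixed sequence of queries, the regrets $R^\pm$ under the two signs therefore satisfy
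$$R^++R^-\ge\frac K3\cdot T\cdot\frac a{16}\cdot\frac{b\varepsilon}2=\frac{abQ}{96}. \tag{7}$$

*Change of measure.* Let $\mathbb P_0$ denote the null law. If $\mathbb P_0(R>aQ/4)\ge1/8$, we are done. Otherwise, let $W=\sum_{j\in\mathcal J}\sum_t\rho(x_{j,t})$. On the null instance $W\le4R/a+Q$, so $\mathbb P_0(W\le2Q)\ge7/8$.

Stop the experiment in the first round whose queries take the running value of $W$ above $2Q$, before those queries are answered. By the chain rule, the KL divergence from the stopped null law to the stopped law of $(\theta,\pm)$ is
$$\frac1{128}\,\mathbb E_0\sum\theta(x_{j,t})^2,$$
where the sum is over the answered queries of $\mathcal J$. Its average over $\theta$ is at most $\frac1{128}\cdot\frac3Q\cdot2Q=\frac3{64}$. Fix a value of $\theta$ that meets this bound. By Pinsker's inequality, both stopped laws are within total variation distance $3/16$ of the stopped null law.

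By (7), for one of the signs the event $\{W\le2Q,\ R^\pm\ge abQ/192\}$ has null probability at least $7/16$. This event is determined by the stopped experiment. It therefore has probability at least $1/4$ under the corresponding instance.

### C.3 The case $N(\varepsilon)>T$

Apply Lemma C.1 with $\rho\equiv1$ and $Q=T$. Let $m=\lceil aK/4\rceil$ and $\eta=b\varepsilon/16$. For $i\le m$, set $h_i=\xi_i\theta_i/8$, where the $\theta_i$ are independent copies of $\theta$ and the $\xi_i$ are independent uniform signs. Set $h_i=0$ for $i>m$.

Fix $i\le m$ and condition on $(h_j)_{j\ne i}$. The coefficient of $h_i$ in $f_i$ is at least $a$, and $\operatorname{osc}h_i=\eta$. The rest of $f_i$ has oscillation at most $(m-1)\eta/K\le a\eta/4$. At every point, the gaps of client $i$ under the two values of $\xi_i$ thus sum to at least $a\eta/2$. So for every query sequence, one of the signs gives client $i$ regret at least $aT\eta/4$.

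Compare with the instance in which $h_i$ is replaced by $0$. There the queries are independent of $(\xi_i,\theta_i)$, so the event just described has probability at least $1/2$. The KL divergence from that instance to the true one averages at most $3/128$. By Pinsker's and Jensen's inequalities, the total variation distance averages less than $1/8$. Hence client $i$ has regret at least $aT\eta/4$ with probability at least $3/8$.

The fraction of the $m$ clients with such regret has mean at least $3/8$, so it is at least $1/4$ with probability at least $1/8$. On that event,
$$R\ge\frac m4\cdot\frac{aT\eta}4\ge2^{-10}a^2b\,KT\varepsilon .$$
Some fixed instance achieves at least the same probability. This proves Theorem 4.1. ∎

### C.4 Proof of Proposition 5.2

Fix $\varepsilon\le1$. We give all clients the same function, which is then also their reward.

Suppose $n\ge N(\varepsilon)$, and use the functions $\pm\theta_0$. For one of the signs, the fixed queries cost at least $nb/2\ge bN(\varepsilon)/2$.

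Suppose $n<N(\varepsilon)$. Apply Lemma C.1 with $\rho\equiv1$ and $Q=n$, and use the functions $\pm\theta/8$. For some value of $\theta$, the $n$ fixed observations have KL divergence at most $3/128$ from those of the zero instance. The law of the whole query sequence is then within total variation distance $1/8$ of its law on the zero instance. For each sequence, the regrets under the two signs sum to $bKT\varepsilon/16$. So one sign gives regret at least $bKT\varepsilon/32$ with probability at least $3/8$.

The worst-case expected regret is thus at least $c\min\{N(\varepsilon),KT\varepsilon\}$. Take $\varepsilon=(KT)^{-(1-\kappa)/(3-\kappa)}$ and use Lemma 2.3(c). ∎

## Appendix D. Lower Bounds on the Exploration Price

### D.1 A dimension count

**Lemma D.1.** Let $V\subset H$ be a subspace of finite dimension $J\ge1$, and let $\|\cdot\|_2$ be the $L^2$ norm of some probability measure on $\mathcal X$. Suppose that

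(i) $\|\theta\|^2\le\frac J{2\varepsilon^2}\|\theta\|_2^2$ for all $\theta\in V$.

Then $N(\varepsilon)\ge J/(2\varepsilon^2)$. Suppose in addition that, for some $r>0$ and some $f$ with $\|f\|\le1$,

(ii) $r\,\theta(x)^2\le(\Delta_f(x)+\varepsilon)\|\theta\|_2^2$ for all $\theta\in V$ and all $x$ with $\Delta_f(x)<r$.

Then $P(\varepsilon)\ge rJ/(2\varepsilon^2)$.

*Proof.* Let $\mu$ be $\varepsilon$-accurate. Take a basis $\theta_1,\dots,\theta_J$ of $V$ that is orthonormal for $\|\cdot\|_\mu$, and put $F=\sum_l\theta_l^2$. Then
$$F(x)=\sup\{\theta(x)^2:\theta\in V,\ \|\theta\|_\mu\le1\}\le\varepsilon^2 .$$
Integrating gives $\sum_l\|\theta_l\|_2^2\le\varepsilon^2$. By (i),
$$J=\sum_l\|\theta_l\|^2+\int F\,d\mu\le\frac J2+\int F\,d\mu .$$
The first claim follows from $F\le\varepsilon^2$. For the second, it suffices that $rF\le\varepsilon^2(\Delta_f+\varepsilon)$ everywhere. Where $\Delta_f<r$, this follows by summing (ii) over the basis. Elsewhere it follows from $F\le\varepsilon^2$. ∎

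### D.2 Proof of Corollary 4.2

Take $x_0$ with $k(x_0,x_0)=1$, let $f=\phi(x_0)$, and let $\theta$ be a unit vector orthogonal to $f$. Then
$$\theta(x)^2\le\|\phi(x)-\phi(x_0)\|^2\le2\Delta_f(x).$$
Choose $x_1$ with $\theta(x_1)\neq0$. Apply Lemma D.1 to the span of $\theta$, with the probability measure $\delta_{x_1}$ and $r=\theta(x_1)^2/2$. This shows that for every kernel,
$$P(\varepsilon)\ge c\,\varepsilon^{-2}\quad\text{for all small }\varepsilon. \tag{8}$$
The lower bound in (2) follows from (8), Lemma 2.3(c) and Theorem 4.1. The upper bound follows from $P\le3N$, Lemma 2.3(c) and Theorem 3.1. ∎

### D.3 Proof of Proposition 4.3

Let $\chi_1=\chi$ and $\chi_2=1-\chi$, and let $M\ge1$ bound both multiplier norms. Each $\chi_j$ vanishes on an open neighborhood $U_j$ of some point $x_j$. By compactness, $\Delta_{\phi(x_j)}=1-k(x_j,\cdot)\ge r$ outside $U_j$, for some $r>0$.

Choose $\varepsilon$-accurate designs $\mu_j$ with $\int\Delta_{\phi(x_j)}\,d\mu_j\le2P(\varepsilon)$. Let $\mu$ be the sum over $j$ of the restriction of $\mu_j$ to $\mathcal X\setminus U_j$. Then $|\mu|\le4P(\varepsilon)/r$. For every $\theta\in H$,
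$$\|\theta\|_\infty\le\sum_j\|\chi_j\theta\|_\infty\le\varepsilon\sum_j\|\chi_j\theta\|_{\mu_j}\le2M\varepsilon\|\theta\|_\mu .$$
Hence $N(2M\varepsilon)\le4P(\varepsilon)/r$. The last claim follows from Lemma 2.3(c) and Theorem 4.1. ∎

### D.4 Proof of Proposition 4.4

Let $l$ be the lengthscale, and let $f=\phi(0)$, so that $f(x)=e^{-|x|^2/2l^2}$. On the cube, $\Delta_f(x)\ge c_1|x|^2$. We apply Lemma D.1 with Lebesgue measure. Let $V$ consist of the functions $\theta=f\cdot x_1^n\cdot g$, where $g$ is a polynomial of degree less than $n$ in each variable. Then $J=n^d$.

Write $\theta=f\sum_{\mathbf m}c_{\mathbf m}x^{\mathbf m}$. The orthonormal Legendre polynomial of degree $m$ on $[0,1]$ has absolute coefficient sum
$$\sqrt{2m+1}\sum_j\binom mj\binom{m+j}j\le\sqrt{2m+1}\,8^m .$$
Expand $\theta/f$ in products of these polynomials. Since $f$ is bounded below, we obtain $\sum|c_{\mathbf m}|\le C_1^n\|\theta\|_2$.

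The expansion $k(x,x')=f(x)f(x')\sum_{\mathbf m}x^{\mathbf m}x'^{\mathbf m}/(l^{2|\mathbf m|}\mathbf m!)$ gives
$$\|\theta\|^2\le\sum_{\mathbf m}c_{\mathbf m}^2\,l^{2|\mathbf m|}\,\mathbf m!\le e^{Cn\log(2n)}\|\theta\|_2^2 .$$
So (i) holds for small $\varepsilon$ with $n=\lfloor c\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$.

Take $r=c_1/C_1^2$. If $\Delta_f(x)<r$, then $C_1|x|<1$, and
$$\theta(x)^2\le(C_1|x|)^{2n}\|\theta\|_2^2\le C_1^2|x|^2\|\theta\|_2^2\le\Delta_f(x)\|\theta\|_2^2/r .$$
This is (ii), so $P(\varepsilon)\ge c\,n^d/\varepsilon^2$. It follows that $\varepsilon_*\ge c(KT)^{-1/3}(\log KT/\log\log KT)^{d/3}$, and Theorem 4.1 applies. ∎

## Appendix E. Proof of Theorem 5.1

Put $\omega_{-n}=-\omega_n$ and $\omega_0=0$. The RKHS of $k_p$ consists of the real functions
$$\theta(x)=\sum_{n\ne0}\hat\theta_ne^{2\pi i\omega_nx}\quad\text{with}\quad\|\theta\|^2=2Z\sum_{n\neq0}|n|^\beta|\hat\theta_n|^2<\infty .$$
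These series converge absolutely. Let
$$q=\min\Big\{2(p-1),\ \Big(1-\frac1p\Big)\frac{\beta-1}2\Big\}.$$
Then $u_1=2/(\beta-1)$ and $u_p=u_1\max\{0,1-q\}$. Throughout, $\varepsilon$ is sufficiently small.

### E.1 Upper bound on the price

Fix $f$ with $\|f\|\le1$, and let $x_0$ maximize it. Let $Y$ have density proportional to $(\sin(\pi y/4)/y)^4$ on $\mathbb R$. This variable is symmetric, has finite variance, and satisfies $\mathbb Ee^{2\pi itY}=0$ for $|t|\ge1$. Let $\lambda_m$ be the law of $x_0+Y/v(m)$ modulo one.

*What a window reveals.* We have $\omega_n-\omega_{n-1}\ge v(n)$ for $n\ge1$. So each frequency with $|n|\ge m$ is at distance at least $v(m)$ from every other frequency. Its exponential is therefore orthogonal in $L^2(\lambda_m)$ to all the others, and
$$\sum_{|n|\ge m}|\hat\theta_n|^2\le\int\theta^2\,d\lambda_m. \tag{9}$$

*What a window costs.* We have
$$\int\Delta_f\,d\lambda_m=\sum_{n\neq0}\hat f_ne^{2\pi i\omega_nx_0}\Big(1-\mathbb E\cos\frac{2\pi\omega_nY}{v(m)}\Big).$$
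The last factor is at most $C\min\{1,|\omega_n|/v(m)\}^2$. By Cauchy–Schwarz,
$$\Big(\int\Delta_f\,d\lambda_m\Big)^2\le C\sum_{n\ge1}n^{-\beta}\min\Big\{1,\frac{\omega_n}{v(m)}\Big\}^4 .$$

For finite $p$, let $M=m^{1-1/p}$, so that $\omega_n/v(m)\le2(n/M)^p$. Splitting the sum at $M$ bounds it by
$$16M^{-4p}\sum_{n\le M}n^{4p-\beta}+CM^{1-\beta}\le C\log(2m)\max\{M^{-4p},M^{1-\beta}\}=C\log(2m)\,m^{-2q}.$$

For $p=\infty$, let $M=m/e$. If $\log m\ge\beta$ and $n\le M$, then
$$\omega_n/v(m)\le2m(n/m)^{\log m}=2(n/M)^{\log m}\le2(n/M)^\beta .$$
The same splitting bounds the sum by $Cm^{1-\beta}=Cm^{-2q}$. The finitely many smaller $m$ affect only the constant. In all cases,
$$\int\Delta_f\,d\lambda_m\le Cm^{-q}\sqrt{\log(2m)}. \tag{10}$$

*The design.* By Cauchy–Schwarz, $\sum_{|n|\ge J}|\hat\theta_n|\le CJ^{(1-\beta)/2}\|\theta\|$. Choose $J=2^{j_0}\asymp\varepsilon^{-u_1}$ so that this is at most $\varepsilon\|\theta\|/2$. With $m$ ranging over $1,2,4,\dots,J/2$, set
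$$\mu=\frac{8j_0}{\varepsilon^2}\sum_mm\,\lambda_m .$$
The block $m\le|n|<2m$ has $2m$ terms. By (9) and two applications of Cauchy–Schwarz,
$$\sum_{0<|n|<J}|\hat\theta_n|\le\sum_m\Big(2m\int\theta^2d\lambda_m\Big)^{1/2}\le\Big(2j_0\sum_mm\int\theta^2d\lambda_m\Big)^{1/2}\le\frac\varepsilon2\|\theta\|_\mu .$$
So $\mu$ is $\varepsilon$-accurate. Since $q\le(\beta-1)/2$, we have $\varepsilon\le CJ^{-q}$. Together with (10), this gives
$$\int(\Delta_f+\varepsilon)\,d\mu=\tilde O\big(\varepsilon^{-2}J^{\max\{0,1-q\}}\big)=\tilde O(\varepsilon^{-2-u_p}),$$
uniformly in $f$.

### E.2 Lower bound on the price

We apply Lemma D.1 with Lebesgue measure, representing points by $x\in[-\frac12,\frac12]$. Now let
$$J=\big\lfloor(4Z\varepsilon^2)^{-1/(\beta-1)}\big\rfloor\asymp\varepsilon^{-u_1}.$$
The real functions with frequencies $\omega_n$, $0<|n|\le J$, form a space of dimension $2J$. It has a $J$-dimensional subspace $V$ on which the derivatives of orders $0,\dots,J-1$ vanish at the origin. On $V$ we have $\|\theta\|^2\le2ZJ^\beta\|\theta\|_2^2$, so (i) holds. In particular,
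$$N(\varepsilon)\ge c\,\varepsilon^{-2-u_1}=c\,\varepsilon^{-2/(1-\kappa)}. \tag{11}$$
For $p=\infty$, the bound $P\ge\varepsilon N$ and (8) already give $P(\varepsilon)\ge c\,\varepsilon^{-2-u_p}$. So let $p$ be finite.

For $\theta\in V$ we have $\|\theta^{(J)}\|_\infty\le(2\pi\omega_J)^J\sqrt{2J}\,\|\theta\|_2$. Taylor's theorem and $J!\ge(J/e)^J$ give
$$|\theta(x)|\le\sqrt{2J}\,\big(2\pi e\,v(J)|x|\big)^J\|\theta\|_2 .$$
Put $w=1/(4\pi e\,v(J))\asymp J^{1-p}$. For $|x|\le w$, we get $\theta(x)^2\le2J4^{-J}\|\theta\|_2^2\le\varepsilon\|\theta\|_2^2$. Thus (ii) holds for any $r\le1$ and any $f$ in the unit ball with $\Delta_f\ge r$ on $\{|x|>w\}$. We give two such choices. Both use the inequality $1-\cos2\pi t\ge8t^2$ for $|t|\le1/2$.

The first is $f(x)=Z^{-1/2}\cos2\pi x$. It allows $r=cw^2\asymp J^{-2(p-1)}$.

For the second, let $M$ be the largest $n$ with $\omega_nw\le1/2$, so that $M\asymp J^{1-1/p}$. Set
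$$f(x)=c\,M^{(1-\beta)/2}\sum_{n=1}^M\frac{\cos2\pi\omega_nx}n .$$
Since $\sum_{n\le M}n^{\beta-2}\le CM^{\beta-1}$, we have $\|f\|\le1$ for small $c$. Each summand is maximal at $0$, so each contributes nonnegatively to $\Delta_f$.

For $w<|x|\le1/2$, let $m$ be the largest index with $\omega_m|x|\le1/2$. Then $1\le m\le M$. For $m/2\le n\le m$, we have $\omega_n\ge c\,\omega_{m+1}$, and so $\omega_n|x|\in[c/2,1/2]$. The sum of $1/n$ over these indices is at least $1/2$. Hence $\Delta_f(x)\ge cM^{(1-\beta)/2}$, which allows $r\asymp J^{-(1-1/p)(\beta-1)/2}$.

The better of the two choices has $r\ge cJ^{-q}$. Lemma D.1 gives $P(\varepsilon)\ge c\,\varepsilon^{-2}J^{1-q}$. Combining this with (8) yields $P(\varepsilon)\ge c\,\varepsilon^{-2-u_p}$.

### E.3 Information gain, discretization and regret

Consider a design of $t$ points, and use the orthonormal sine and cosine basis of $H$. The two diagonal entries of $A_\mu$ with index $n$ are at most $1+tn^{-\beta}$. Hadamard's inequality gives
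$$\gamma_t\le\sum_{n\ge1}\log(1+tn^{-\beta})\le Ct^\kappa .$$
In the other direction, (11) and $N(2\sqrt{\gamma_t/t})\le t$ give $\gamma_t\ge ct^\kappa$.

For every integer $M\ge1$,
$$\|\phi(x)-\phi(x')\|^2\le C\big(\omega_M^2|x-x'|^2+M^{1-\beta}\big).$$
Taking $M$ to be a large multiple of $T^{u_1}$ shows that a uniform grid of $O(T\omega_M)$ points can serve as $\mathcal D_T$. Thus $\log|\mathcal D_T|$ is $O(\log T)$ for finite $p$ and $O(\log^2T)$ for $p=\infty$.

The estimates of $N$ and $P$ now give
$$\varepsilon_*=\tilde\Theta\big(T^{-(1-\kappa)/2}+(KT)^{-1/(3+u_p)}\big).$$
Theorems 3.1 and 4.1 complete the proof. ∎
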